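# On the number of directions in a derivative-free Levenberg-Marquardt algorithm via orthogonal spherical smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many directions the derivative-free Levenberg-Marquardt algorithm of Chen and Fan needs, and what each choice costs. With $n$ variables, $b$ directions and acceptance parameter $p_0$, the algorithm is globally convergent if and only if $b>p_0n$. Above this threshold, with its parameters normalized by $n/b$, its worst-case expected number of evaluations has the exact order $(n^2/b+n\sqrt b)\epsilon^{-2}$. This is smallest for $b\asymp n^{2/3}$. For $b=n$ the factor is $n^{3/2}$, against $n^2$ for coordinate differences, and a rank-one correction of the Jacobian model lowers it to at most $n$.

## 1. Introduction

We study the nonlinear least squares problem

$$\min_{x\in\mathbb R^n} f(x)=\tfrac12\|r(x)\|^2, \tag{1.1}$$

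where $n\ge2$ and $r:\mathbb R^n\to\mathbb R^m$ is smooth, but only its values can be computed. The cost of an algorithm is the number of evaluations of $r$ needed to reach $\|\nabla f(x)\|\le\epsilon$.

Brown and Dennis [1] introduced finite difference versions of the Levenberg-Marquardt (LM) algorithm. Cartis and Roberts built Gauss-Newton models by interpolation, first in the whole space [2] and then in random subspaces [3]. Differences along random orthonormal directions were analyzed by Kozak et al. [14] and by Feng and Wang [8]. Chen and Fan [6] used them in an LM algorithm, with the Jacobian model

$$\tilde J_k=\frac nb\sum_{j=1}^b\frac{r(x_k+\gamma_ku_j)-r(x_k)}{\gamma_k}\,u_j^T,\qquad \gamma_k=\|d_{k-1}\|, \tag{1.2}$$

where $d_{k-1}$ is the previous trial step. Their complexity theorem gives $O(mn^3\epsilon^{-2})$ evaluations. It assumes bounded model Jacobians, and its condition on $b$ forces $b>18n/19$. Their experiments use $b=n$, and show that random directions often outperform coordinate directions.

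For general smooth objectives, trust-region methods that sample a full linear model at the scale of the step need $O(n^2\epsilon^{-2})$ evaluations; see Garmanjani et al. [9] and Chaudhry and Scheinberg [5]. This is the best bound we know for such methods when their parameters do not depend on $n$. The order $n\epsilon^{-2}$ has been reached by making the sampling radius $\sqrt n$ times smaller [5, 10], or by using a bounded number of random directions [5, 11]. For probabilistic direct search, Huang and Zhang [13] showed that the known lower limit on the number of directions is essentially necessary. That limit is set by the factors that update the step size.

In this paper we ask how small $b$ can be in (1.2), and which $b$ is best. The threshold turns out to be $p_0n$, where $p_0$ is the acceptance parameter of the ratio test. The update factors play no role in it. Above the threshold we obtain the following worst-case expected costs, all independent of $m$.

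| Jacobian model | Evaluations |
|---|---|
| (1.2) | $\Theta\big((n^2/b+n\sqrt b)\,\epsilon^{-2}\big)$ |
| (1.2) with the best $b\asymp n^{2/3}$ | $\Theta(n^{4/3}\epsilon^{-2})$ |
| (1.2) without the factor $n/b$ | $\Theta(n\sqrt b\,\epsilon^{-2})$ |
| coordinate differences, $b=n$ | $\Theta(n^2\epsilon^{-2})$ |
| (1.2) with $b=n$ | $\Theta(n^{3/2}\epsilon^{-2})$ |
| (1.2) with $b=n$, centered | $O(n\epsilon^{-2})$ |

The parameters are normalized as in (3.3); for $b=n$ they are simply fixed. We do not go below the order $n\epsilon^{-2}$ known for other methods. The last three rows show that the order $n^2$ is exact for coordinate differences, and that random directions improve on it without shrinking the sampling radius.

Section 2 describes the error of the Jacobian model. Section 3 states the algorithm and shows that it fails at and below the threshold. Upper bounds are proved in Section 4, and Section 5 gives examples that attain them.

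## 2. Jacobian approximations via orthogonal spherical smoothing

In this section we show that the difference error is nearly a multiple of $u_1+\dots+u_b$. It can therefore be large, but it is unlikely to cancel the gradient. Let $J(x)$ be the Jacobian of $r$, and fix $M,L,R>0$.

**Assumption 2.1.** The starting point satisfies $\|r(x_0)\|\le R$, and for all $x,x'\in\mathbb R^n$,
$$\|J(x)\|\le M,\qquad \|J(x)-J(x')\|\le L\|x-x'\|.$$

Let $U=[u_1,\dots,u_b]$ be uniformly distributed among the $n\times b$ matrices with orthonormal columns. For $\gamma>0$ and a point $x$ with $\|r(x)\|\le R$, put

$$G=\sum_{j=1}^b\frac{r(x+\gamma u_j)-r(x)}{\gamma}u_j^T,\qquad P=UU^T,\qquad h=G^Tr(x),\qquad g=\nabla f(x).$$

For $b\ge2$, let $\bar u=b^{-1/2}\sum_ju_j$ and define the *centered* quantities

$$G^c=G(I-\bar u\bar u^T),\qquad P^c=P-\bar u\bar u^T,\qquad h^c=(G^c)^Tr(x).$$

Centering subtracts the mean from the $b$ difference quotients. It gives the familiar simplex derivative of the points $x+\gamma u_j$ and costs no extra evaluation.

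**Lemma 2.2.** Under Assumption 2.1, every $U$ satisfies

$$\|G\|\le\min\{\sqrt b\,M,\ M+\tfrac12\sqrt b\,L\gamma\},\qquad \|h-Pg\|\le\tfrac12\sqrt b\,LR\gamma .$$

*Proof.* The $j$-th column of $GU$ has norm at most $M$ and differs from $J(x)u_j$ by at most $L\gamma/2$. Bound the spectral norms of $GU$ and $GU-J(x)U$ by their Frobenius norms. ∎

**Lemma 2.3.** Let $v\in\mathbb R^n$ be a unit vector, $a\in\mathbb R^b$ and $0<s\le\frac12$. Then

$$\mathbb P\big(\|U^Tv\|\le s\sqrt{b/n}\big)\le2s,\qquad \mathbb P\big(\|U^Tv+a\|\le\tfrac12s^2\sqrt{b/n}\big)\le\sqrt{3s}.$$

*Proof.* The vector $U^Tv$ has the law of $\Pi u$, where $u$ is uniform on the unit sphere and $\Pi$ keeps the first $b$ coordinates. For $b=n$ the first probability is zero. For $b<n$, by [7, Lemma 2.2], it is at most $\exp\big(\frac b2(1-s^2+\ln s^2)\big)\le(es^2)^{b/2}\le2s$.

Let $u'$ be an independent copy of $u$, and write $u-u'=\|u-u'\|u''$. Then $u''$ is uniform. The angle between $u$ and $u'$ has density proportional to $\sin^{n-2}$, which is nondecreasing on $[0,\pi/2]$. Hence $\mathbb P(\|u-u'\|\le s)\le\frac2\pi\arcsin\frac s2\le\frac s2$.

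If the second event occurs for both $u$ and $u'$, then $\|u-u'\|\le s$ or $\|\Pi u''\|\le s\sqrt{b/n}$. So the square of its probability is at most $3s$. ∎

The next proof uses concentration on the sphere, as Shamir [15] did for two-point gradient estimates.

**Theorem 2.4.** For each $\delta\in(0,1)$ there is $c_\delta\in(0,1)$, depending only on $\delta$, such that under Assumption 2.1,

$$\mathbb P\big(\|h\|<c_\delta\sqrt{b/n}\,\|g\|\big)\le\delta\qquad\text{whenever } LR\gamma\le c_\delta\|g\|. \tag{2.1}$$

For $b\ge2$, (2.1) also holds for $h^c$, and for every $\gamma>0$,

$$\mathbb E\|h^c-P^cg\|^2\le 2(LR\gamma)^2\,b/n. \tag{2.2}$$

*Proof.* Define
$$\varphi(u)=r(x)^T\big(r(x+\gamma u)-r(x)-\gamma J(x)u\big)/\gamma .$$
On the unit sphere, $\|\nabla\varphi(u)\|\le LR\gamma$. Let $\bar\varphi$ be the mean of $\varphi$ over the sphere, and let $\mathbf 1=(1,\dots,1)^T$. Then

$$U^Th=U^Tg+\bar\varphi\mathbf 1+w,\qquad w_j=\varphi(u_j)-\bar\varphi. \tag{2.3}$$

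The Poincaré inequality on the sphere states that $\operatorname{Var}\varphi\le\mathbb E\|\nabla\varphi\|^2/(n-1)$. It gives $\mathbb E\|w\|^2\le2(LR\gamma)^2b/n$.

Take $s=\delta^2/12$ and $c_\delta=s^2\sqrt\delta/8$, and write $t=s^2\sqrt{b/n}\,\|g\|$. The number $\bar\varphi$ is not random, so Lemma 2.3 gives $\|U^Tg+\bar\varphi\mathbf 1\|>t/2$ except with probability $\delta/2$. If $LR\gamma\le c_\delta\|g\|$, Markov's inequality gives $\|w\|\le t/4$ except with probability $32c_\delta^2/s^4=\delta/2$. Outside these two events $\|h\|\ge t/4$, which proves (2.1).

Since $U\mathbf 1=\sqrt b\,\bar u$, (2.3) yields $h^c=P^cg+(I-\bar u\bar u^T)Uw$, and (2.2) follows. The range of $P^c$ is a uniformly distributed subspace of dimension $b-1$. By Lemma 2.3, $\|P^cg\|>s\sqrt{(b-1)/n}\,\|g\|\ge t/2$ except with probability $2s\le\delta/2$. The same bound on $w$ now proves (2.1) for $h^c$. ∎

## 3. Derivative-free LM algorithm and the sampling threshold

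We state the algorithm with a general scale factor $\alpha\in[1,n/b]$. The choice $\alpha=n/b$ is the algorithm of [6]. A subscript $k$ marks the quantities of Section 2 at iteration $k$, and $r_k=r(x_k)$.

**Algorithm 1.** Choose $x_0$, $a_1>1>a_2>0$, $0<p_0<1$, $0<p_1<p_2$ and $\theta_0\ge\theta_{\min}>0$. For $k=0,1,\dots$:

1. Draw $U_k$ independently of the past and form $G_k$ with radius $\gamma_k$. Put $\tilde J_k=\alpha G_k$ and $\lambda_k=\theta_k\|\tilde J_k^Tr_k\|$.
2. Solve $(\tilde J_k^T\tilde J_k+\lambda_kI)d_k=-\tilde J_k^Tr_k$ and compute
$$\rho_k=\frac{Ared_k}{Pred_k}=\frac{\|r_k\|^2-\|r(x_k+d_k)\|^2}{\|r_k\|^2-\|r_k+\tilde J_kd_k\|^2}.$$
3. If $\rho_k\ge p_0$, accept the step and put $x_{k+1}=x_k+d_k$. Otherwise put $x_{k+1}=x_k$.
4. Put $\gamma_{k+1}=\|d_k\|$ and
$$\theta_{k+1}=\begin{cases}a_1\theta_k,&\rho_k<p_0\ \text{ or }\ \lambda_k<p_1,\\ \theta_k,&\rho_k\ge p_0,\ p_1\le\lambda_k<p_2,\\ \max\{a_2\theta_k,\theta_{\min}\},&\rho_k\ge p_0,\ \lambda_k\ge p_2.\end{cases}$$

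The first radius is not specified in [6]; we take $\gamma_0=a_1/\theta_0$. We run the algorithm without a stopping test. If $h_k=0$, we treat the step as rejected and put $\gamma_{k+1}=1/\theta_k$.

We also consider two variants. The *centered variant* uses $G_k^c,P_k^c,h_k^c$ in place of $G_k,P_k,h_k$, and we then omit the superscript. The *coordinate variant* has $b=n$, $\alpha=1$ and $U_k=I$; it is called DFLM-FD in [6].

In all cases the step satisfies

$$(\alpha G_k^TG_k+\theta_k\|h_k\|I)\,d_k=-h_k. \tag{3.1}$$

Together with Step 4, this gives

$$d_k=P_kd_k,\qquad \|d_k\|\le1/\theta_k,\qquad a_2\theta_k\le\theta_{k+1}\le a_1\theta_k,\qquad \gamma_k\le a_1/\theta_k. \tag{3.2}$$

Both $Pred_k$ and $\lambda_k$ carry a factor $\alpha$, so we introduce

$$\pi_k=Pred_k/\alpha,\qquad \beta_0=\alpha p_0,\qquad \beta_1=p_1/\alpha,\qquad \beta_2=p_2/\alpha. \tag{3.3}$$

A step is accepted when $Ared_k\ge\beta_0\pi_k$. We call the iteration *successful* if, in addition, $\theta_k\|h_k\|\ge\beta_1$. All other iterations multiply $\theta_k$ by $a_1$.

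Throughout, $c$ and $C$ denote positive constants that depend only on $M,L,R,a_1,a_2,\beta_0,\beta_1,\beta_2,\theta_0,\theta_{\min}$. They do not depend on $m,n,b,\alpha,\epsilon$.

**Lemma 3.1.** Under Assumption 2.1, if $h_k\ne0$, then

$$\pi_k=-2h_k^Td_k-\alpha\|G_kd_k\|^2\ \ge\ \frac{\|h_k\|^2}{\alpha\|G_k\|^2+\theta_k\|h_k\|}, \tag{3.4}$$

$$Ared_k\ \ge\ \pi_k-2\|h_k-P_kg_k\|\,\|d_k\|-(LR+M^2)\|d_k\|^2. \tag{3.5}$$

Moreover, $\|r_k\|\le R$ for all $k$, and

$$\sum_{k\text{ accepted}}\pi_k\le R^2/\beta_0. \tag{3.6}$$

*Proof.* The equality in (3.4) follows by expanding $Pred_k$. By (3.1), $-h_k^Td_k\ge\alpha\|G_kd_k\|^2$, so $\pi_k\ge-h_k^Td_k$. Solving (3.1) for $d_k$ gives the stated lower bound.

In particular, accepted steps decrease $\|r_k\|$. Their actual reductions sum to at most $R^2$, which gives (3.6). Finally, with $r^+=r(x_k+d_k)$,

$$Ared_k=-2r_k^T(r^+-r_k)-\|r^+-r_k\|^2\ge-2g_k^Td_k-(LR+M^2)\|d_k\|^2.$$

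Since $g_k^Td_k=(P_kg_k)^Td_k$, this implies (3.5). ∎

For $m=1$ and $r_k\neq0$, the step is a multiple of $-h_k$, and (3.1) gives

$$1/\gamma_{k+1}=\theta_k+\alpha\|G_k\|/|r_k|. \tag{3.7}$$

In the examples below we write $x=(z,y)\in\mathbb R\times\mathbb R^{n-1}$ and start from $x_0=0$.

**Theorem 3.2.** If $\alpha p_0\ge1$, there is a problem satisfying Assumption 2.1, with $\nabla f(x_0)\ne0$, on which Algorithm 1 almost surely rejects every step.

*Proof.* Take
$$r(x)=R-\eta\,z\,\omega(\|x\|),\qquad \omega(t)=2-\frac1{1+t}.$$
The function $z\,\omega(\|x\|)$ is $C^1$ with bounded gradient, and its Hessian is bounded on $\mathbb R^n\setminus\{0\}$. So Assumption 2.1 holds for small $\eta>0$. Also $\nabla f(0)=-\eta Re_1\ne0$.

Assume that all steps before the $k$-th were rejected, so that $x_k=0$ and $\theta_k=a_1^k\theta_0$. Then $G_k=-\eta\,\omega(\gamma_k)(P_ke_1)^T$. This is almost surely nonzero and has norm at most $2\eta$. Put $\ell=\|d_k\|$ and $\zeta=e_1^Td_k\in(0,\ell]$. We have

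$$Ared_k\le2R\eta\,\omega(\ell)\zeta,\qquad \pi_k\ge2R\eta\,\omega(\gamma_k)\zeta-4\alpha\eta^2\zeta\ell. \tag{3.8}$$

Choose $\eta$ with $2\alpha\eta/R\le(\sqrt{a_1}-1)\theta_0$. By (3.7), or by the choice of $\gamma_0$ if $k=0$, we get $\gamma_k\ge\sqrt{a_1}/\theta_k\ge\sqrt{a_1}\,\ell$. Since $\gamma_k\le\gamma_0$,

$$\pi_k-Ared_k\ge2\eta\zeta\ell\left(\frac{R(\sqrt{a_1}-1)}{(1+\gamma_0)^2}-2\alpha\eta\right).$$

The bracket does not depend on $k$ and is positive for small $\eta$. Hence $\rho_k<1/\alpha\le p_0$, and the claim follows by induction. ∎

**Remark 3.3.** If $\alpha p_0>1$, even a linear residual causes failure. With $\omega\equiv1$, (3.8) gives $\alpha\rho_k\le\big(1-2\alpha\eta/(R\theta_0)\big)^{-1}$, which is less than $\alpha p_0$ for small $\eta$.

## 4. Worst-case complexity

Let $K_\epsilon$ be the first $k$ with $\|\nabla f(x_k)\|\le\epsilon$. In this section Assumption 2.1 holds and $\alpha p_0<1$. We begin with a counting argument of the kind used for probabilistic models in [4, 12].

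**Lemma 4.1.** Let $\theta_*\ge\theta_{\min}$ and $D>0$. Label the iterations $k<N$ good or bad, and assume that each good iteration has the following properties:

(a) if $\theta_k\ge\theta_*$, then $\rho_k\ge p_0$ and $\lambda_k\ge p_2$;

(b) if it is successful and $\theta_k\le a_1\theta_*/a_2$, then $\pi_k\ge1/D$.

Then, for some $A\ge1$ depending only on $a_1$ and $a_2$,

$$N\le A\Big(N_{\rm bad}+\frac{R^2D}{\beta_0}+\Big|\ln\frac{\theta_0}{a_1\theta_*}\Big|\Big).$$

*Proof.* Let $l_-$ and $l_+$ be the smaller and the larger of $\ln a_1$ and $\ln(1/a_2)$. Put $\Phi_k=|\ln(\theta_k/(a_1\theta_*))|$. No iteration increases $\Phi_k$ by more than $l_+$.

A good unsuccessful iteration has $\theta_k<\theta_*$ by (a), so it decreases $\Phi_k$ by $\ln a_1$. A good iteration with $\theta_k>a_1\theta_*/a_2$ has $\theta_{k+1}=a_2\theta_k$, so it decreases $\Phi_k$ by $\ln(1/a_2)$. By (b) and (3.6), there are at most $R^2D/\beta_0$ other good iterations. Therefore

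$$0\le\Phi_N\le\Phi_0-l_-N+(l_-+l_+)\big(N_{\rm bad}+R^2D/\beta_0\big).$$

Take $A=\max\{1,l_-+l_+\}/l_-$. ∎

**Lemma 4.2.** Let $\|h_k-P_kg_k\|\le B\sigma\gamma_k$, where $B>0$ and $\sigma\ge1$. Put

$$C_1=\max\Big\{\beta_2,\ \big(M+\tfrac12a_1L\big)^2,\ \frac{2(2a_1B+LR+M^2)}{1-\beta_0}\Big\}.$$

If $\theta_k\ge\sqrt b$ and $\theta_k\|h_k\|\ge C_1(\alpha+\sigma)$, then $\rho_k\ge p_0$ and $\lambda_k\ge p_2$.

*Proof.* The bound on $\lambda_k$ follows from $C_1\ge\beta_2$. Lemma 2.2 and (3.2) give $\|G_k\|\le M+a_1L/2$. This covers the centered variant too, since $\|G^c\|\le\|G\|$. Hence $\alpha\|G_k\|^2\le\theta_k\|h_k\|$, and (3.4) gives
$$\pi_k\ge\frac{\|h_k\|}{2\theta_k}\ge\frac{C_1\sigma}{2\theta_k^2}.$$
By (3.5) and (3.2),
$$\pi_k-Ared_k\le\frac{2a_1B\sigma+LR+M^2}{\theta_k^2}\le(1-\beta_0)\pi_k .$$
So the step is accepted. ∎

**Theorem 4.3.** Let $0<\epsilon\le n^{-1/2}$. Put $\sigma=\sqrt b$ for Algorithm 1 and $\sigma=1$ for its centered variant. Then

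$$\mathbb P(K_\epsilon\ge N)\le e^{-cN}\qquad\text{for all integers } N\ge C\,\frac nb(\alpha+\sigma)\,\epsilon^{-2}.$$

In particular, $\mathbb EK_\epsilon\le C\frac nb(\alpha+\sigma)\epsilon^{-2}$.

*Proof.* With $A$ from Lemma 4.1, put

$$\delta=\frac1{8A},\qquad B=LR\sqrt{2/\delta},\qquad \bar\gamma=\frac{c_\delta\epsilon}{LR},\qquad \tau=c_\delta\min\Big\{1,\frac{\beta_1}{a_1LR}\Big\}\sqrt{\frac bn}\,\epsilon .$$

Our assumption on $\epsilon$ gives $\sqrt b\,\tau\le1$. Call iteration $k$ good if both of the following hold:

- $\|h_k-P_kg_k\|\le B\sigma\gamma_k$;
- $\gamma_k>\bar\gamma$ or $\|h_k\|\ge\tau$.

Condition on the past, and let $k<K_\epsilon$. For Algorithm 1 the first condition always holds, by Lemma 2.2. For the centered variant it fails with probability at most $\delta$, by (2.2). The second condition fails with probability at most $\delta$, by (2.1). So iteration $k$ is bad with conditional probability at most $1/(4A)$.

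We apply Lemma 4.1 with

$$\theta_*=\max\Big\{\theta_{\min},\ \sqrt b,\ \frac{a_1}{\bar\gamma},\ \frac{C_1(\alpha+\sigma)}\tau\Big\}\le\frac{C(\alpha+\sigma)}\tau .$$

If iteration $k$ is good and $\theta_k\ge\theta_*$, then $\gamma_k\le\bar\gamma$ by (3.2). Hence $\|h_k\|\ge\tau$, and Lemma 4.2 gives (a).

Next let iteration $k$ be good and successful. Then $\|h_k\|\ge\beta_1/\theta_k\ge\beta_1\gamma_k/a_1$. So $\|h_k\|\ge\tau$ holds whether or not $\gamma_k>\bar\gamma$. By Lemma 2.2,
$$\frac{\|G_k\|}{\|h_k\|}\le\frac M\tau+C\sqrt b\le\frac C\tau .$$
If also $\theta_k\le a_1\theta_*/a_2$, then (3.4) gives

$$\frac1{\pi_k}\le\frac{\alpha\|G_k\|^2}{\|h_k\|^2}+\frac{\theta_k}{\|h_k\|}\le\frac{C(\alpha+\sigma)}{\tau^2}=:D.$$

This is (b), and $D\le C\frac nb(\alpha+\sigma)\epsilon^{-2}$.

Since $1\le\theta_*\le CD$, Lemma 4.1 yields $N\le AN_{\rm bad}+C'D$ for a constant $C'$. Let $N\ge2C'D$. On the event $K_\epsilon\ge N$, at least $N/(2A)$ of the iterations $k<\min\{N,K_\epsilon\}$ are then bad. By the Azuma-Hoeffding inequality, this has probability at most $\exp(-N/(32A^2))$. ∎

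Theorems 3.2 and 4.3 locate the threshold exactly.

**Corollary 4.4.** Let $\alpha=n/b$. Algorithm 1 satisfies $\inf_k\|\nabla f(x_k)\|=0$ almost surely on every problem obeying Assumption 2.1 if and only if $b>p_0n$.

**Remark 4.5.** The experiments in [6] use $p_0=10^{-3}$, so one direction suffices for $n<1000$. They also use $a_1a_2=1$, which the analysis in [6] excludes. Theorem 4.3 needs no relation between $a_1$ and $a_2$, and no assumed bound on the model Jacobians.

## 5. Examples attaining the bounds

We now construct three problems on which the algorithm is slow. In each, one residual contains the term $R-\eta z$. We let $T$ be the first $k$ with $\eta z_k>R/2$. We will have $\|\nabla f(x_k)\|\ge2\epsilon$ for $k<T$, and hence $K_\epsilon\ge T$.

The first example shows the cost of the factor $\alpha$.

**Lemma 5.1.** Let $b\le n/8$ and $\eta=4\epsilon/R\le M$. For $r(x)=(R-\eta z,\ My)$, Algorithm 1 satisfies
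$$\mathbb P(K_\epsilon\le N)\le C\epsilon^2\frac{Nb}{\alpha n}.$$

*Proof.* Assumption 2.1 holds, and $|\partial f/\partial z|\ge\eta R/2=2\epsilon$ at $x_k$ for $k<T$. Write $d_k=(d_k^z,d_k^y)$. Since $r$ is affine, $G_k=JP_k$, and (3.1) gives

$$Ared_k=-2h_k^Td_k-\|Jd_k\|^2\ge(2\alpha-1)\|Jd_k\|^2\ge\alpha M^2\|d_k^y\|^2.$$

So the sum of $\|d_k^y\|^2$ over accepted steps is at most $R^2/(\alpha M^2)$.

From $|d_k^z|\le\|P_ke_1\|\,\|d_k\|$ we obtain
$$(d_k^z)^2\le t_k\|d_k^y\|^2,\qquad t_k=\frac{\|P_ke_1\|^2}{1-\|P_ke_1\|^2}.$$
The variable $t_k$ has the law of a ratio of independent chi-squared variables with $b$ and $n-b$ degrees of freedom. Hence $\mathbb Et_k=b/(n-b-2)\le2b/n$.

If $T\le N$, the Cauchy-Schwarz inequality gives
$$\frac{R^2}{4\eta^2}<z_T^2\le\frac{R^2}{\alpha M^2}\sum_{k<N}t_k .$$
Markov's inequality completes the proof. ∎

The second example shows the cost of the term $\bar\varphi\mathbf 1$ in (2.3). Fix $\kappa\in(0,L]$, depending only on $M,L,R$, with $\sqrt{R/\kappa}+1\le M/(2\kappa)$. Let

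$$\psi(y)=\begin{cases}\kappa\|y\|^2/2,&\|y\|\le M/(2\kappa),\\ M\|y\|/2-M^2/(8\kappa),&\text{otherwise}.\end{cases}$$

**Lemma 5.2.** Let $\eta=4\epsilon/R\le M/2$. For $r(x)=R-\eta z+\psi(y)$, Algorithm 1 satisfies

$$\mathbb P(K_\epsilon\le N)\le C\epsilon\Big(\sqrt n+\sqrt{N\sqrt b/n}\Big).$$

*Proof.* The gradient of $\psi$ is $\kappa$-Lipschitz and bounded by $M/2$, so Assumption 2.1 holds. For $k<T$ we have $R/2\le r_k\le R$ and $\psi(y_k)\le R/2$. Thus $\|\nabla f(x_k)\|\ge2\epsilon$, and $r$ is quadratic within distance $1$ of $x_k$.

Put $\hat\theta=a_1\alpha\sqrt b$. Since $\|G_k\|\le\sqrt b\,M$ and $\|h_k\|=r_k\|G_k\|$, (3.7) and (3.4) give, for $k<T$,

$$\gamma_{k+1}\ge\frac1{\theta_k+C\hat\theta},\qquad \pi_k\ge\frac{\|h_k\|}{\theta_k+C\hat\theta}. \tag{5.1}$$

Choose $b_0\ge8$, depending only on $a_1,a_2$, such that $q:=1/a_1+4/(a_2b_0)<1$. Call iteration $k$ *exceptional* if $b\ge b_0$ and the cosine of the angle between $U_k^T\nabla r(x_k)$ and $\mathbf 1$ exceeds $\frac12$ in absolute value. Given the past, the direction of $U_k^T\nabla r(x_k)$ is uniform in $\mathbb R^b$, so the squared cosine has mean $1/b$. An iteration is therefore exceptional with conditional probability at most $4/b_0$.

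Let $S$ be the set of successful, nonexceptional iterations $k<\min\{T,N\}$. We claim that

$$\theta_k\|h_k\|\ge c\sqrt b\qquad\text{for } k\in S\text{ with }\theta_k\ge\hat\theta. \tag{5.2}$$

For $b<b_0$ this follows from $\theta_k\|h_k\|\ge\beta_1$. Let $b\ge b_0$. By (3.2), (5.1) and the choice of $\gamma_0$, we have $c/\theta_k\le\gamma_k\le1$. So the columns $u_j$ of $U_k$ satisfy

$$G_ku_j=\nabla r(x_k)^Tu_j+\frac{\kappa\gamma_k}2\big(1-(e_1^Tu_j)^2\big).$$

The distance from $\mathbf 1$ to the line spanned by $U_k^T\nabla r(x_k)$ is at least $\sqrt{3b}/2$, and $\sum_j(e_1^Tu_j)^4\le1$. Hence

$$\|G_k\|\ge\frac{\kappa\gamma_k}2\Big(\frac{\sqrt{3b}}2-1\Big)\ge\frac{\kappa\gamma_k\sqrt b}4,$$

which proves (5.2).

Let $k\in S$. If $\theta_k\ge\hat\theta$, then (5.1) and (5.2) give $\pi_k\ge c\sqrt b\,\theta_k^{-2}$. If $\theta_k<\hat\theta$, then (5.1) and $\theta_k\|h_k\|\ge\beta_1$ give $\pi_k\ge c/(\hat\theta\theta_k)$. By (3.6) and the Cauchy-Schwarz inequality,

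$$\sum_{k\in S}\frac1{\theta_k}\le C\big(\hat\theta+\sqrt N\,b^{-1/4}\big). \tag{5.3}$$

For $k<\min\{T,N\}$, Step 4 of the algorithm implies

$$\frac1{\theta_{k+1}}\le\frac1{\theta_k}\Big(\frac1{a_1}+\frac{1_{\{k\text{ exceptional}\}}+1_{\{k\in S\}}}{a_2}\Big).$$

Let $W=\mathbb E\sum_{k<\min\{T,N\}}\theta_k^{-1}$, which is finite. Summing, taking expectations and using (5.3), we get
$$W\le\theta_0^{-1}+qW+C\big(\hat\theta+\sqrt N\,b^{-1/4}\big).$$
Since $q<1$, it follows that $W\le C(\hat\theta+\sqrt N\,b^{-1/4})$.

Finally, $|z_{k+1}-z_k|\le\|P_ke_1\|/\theta_k$, and the conditional mean of $\|P_ke_1\|$ is at most $\sqrt{b/n}$. Therefore
$$\frac R{2\eta}\,\mathbb P(T\le N)\le\sqrt{b/n}\;W .$$
The result follows because $\alpha b\le n$. ∎

An iteration uses $b$ evaluations for the model and one for the trial point. Accordingly, define
$$\mathcal E(\epsilon)=(b+1)\sup\mathbb EK_\epsilon ,$$
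where the supremum runs over all $m$ and all problems satisfying Assumption 2.1.

**Theorem 5.3.** If $\alpha p_0<1$ and $0<\epsilon\le cn^{-1/2}$, then Algorithm 1 satisfies

$$c\,n(\alpha+\sqrt b)\,\epsilon^{-2}\ \le\ \mathcal E(\epsilon)\ \le\ C\,n(\alpha+\sqrt b)\,\epsilon^{-2}.$$

*Proof.* The upper bound follows from Theorem 4.3. By Lemma 5.2, there is a problem with $K_\epsilon\ge cn/(\sqrt b\,\epsilon^2)$ with probability at least $\frac12$. So $\mathcal E(\epsilon)\ge cn\sqrt b\,\epsilon^{-2}$.

If $b\le n/8$, Lemma 5.1 gives $\mathcal E(\epsilon)\ge cn\alpha\epsilon^{-2}$ in the same way. If $b>n/8$, then $\alpha<8$, and the first lower bound suffices. ∎

For $\alpha=n/b$, the factor in Theorem 5.3 is $n^2/b+n\sqrt b$. With $\beta_0,\beta_1,\beta_2$ held fixed, its minimum has order $n^{4/3}$ and is attained at $b\asymp n^{2/3}$. This choice requires $p_0\asymp n^{-1/3}$.

The last example shows that fixed directions allow the cancellation that Theorem 2.4 makes unlikely.

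**Theorem 5.4.** If $0<\epsilon\le c$, the coordinate variant satisfies
$$cn^2\epsilon^{-2}\le\mathcal E(\epsilon)\le Cn^2\epsilon^{-2}.$$

*Proof.* For the upper bound, apply Lemma 4.1 with all iterations $k<K_\epsilon$ labelled good and $\theta_*=C\sqrt n/\epsilon$. If $\theta_k\ge\theta_*$, Lemma 2.2 gives $\|h_k\|\ge\epsilon/2$. So (a) follows from Lemma 4.2 with $\sigma=\sqrt n$ and $B=LR/2$. In a successful iteration $\|h_k\|\ge\beta_1/\theta_k$, so (3.4) and Lemma 2.2 give $1/\pi_k\le C(\theta_k^2+n)$. Thus (b) holds with $D=Cn\epsilon^{-2}$, and $K_\epsilon\le Cn\epsilon^{-2}$.

For the lower bound, let $\chi(t)=t\,(\max\{1-t^2,0\})^2$. Then $\chi'(0)=1$, $|\chi'|\le1$, and $\chi'$ is $8$-Lipschitz. Put

$$s=\frac{32\epsilon}{LR\sqrt{n-1}},\qquad \eta=\frac{4a_1p_1s}R,\qquad r(x)=R-\eta z+\frac{Ls^2}8\sum_{i=1}^{n-1}\chi\big(y^{(i)}/s\big).$$

Assumption 2.1 holds for small $\epsilon$. At points with $y=0$ and $\eta z\le R/2$,
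$$\|\nabla f\|\ge\frac R2\cdot\frac{Ls}8\sqrt{n-1}=2\epsilon.$$

We show by induction that $y_k=0$, $\gamma_k\ge s$ and $\theta_k\le1/(2s)$ for $k\le T$. For small $\epsilon$ this holds at $k=0$. Assume it holds at some $k<T$.

Since $\chi(\gamma_k/s)=\chi(0)=0$, we have $G_k=-\eta e_1^T$. So the step is parallel to $e_1$, and $\rho_k=1$. The parameter increases only if $\theta_k\eta r_k<p_1$, and in that case $\theta_{k+1}<2a_1p_1/(\eta R)=1/(2s)$. By (3.7), $1/\gamma_{k+1}\le1/(2s)+2\eta/R\le1/s$ for small $\epsilon$. This completes the induction.

A successful iteration $k<T$ has $1/\theta_k\le\eta R/p_1$. Hence, for $k<T$,
$$\frac1{\theta_k}\le\frac{a_1^{-k}}{\theta_0}+\frac{\eta R}{a_2p_1}.$$
If $T$ is finite, summing the step lengths gives $R/(2\eta)<z_T\le C+C\eta T$. Therefore $K_\epsilon\ge T\ge c\eta^{-2}\ge cn\epsilon^{-2}$. ∎
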